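# How Many Human Evaluations Does It Take to Learn Human-like Dialogue? A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Human evaluation of dialogue is expensive, and a learned evaluator can fail on text unlike its training data. We determine how many human evaluations a learner needs in the `LEATHER` framework of Sicilia and Alikhani (2022). Suppose there are $L$ tests and the dialogue partner holds one of $r$ hidden states. The tests, the partner and the benchmark generators come from classes of size $N$. The learner must reach $\alpha$ times the best benchmark's test divergence, plus $\varepsilon$. This takes no evaluations when $\alpha\ge2$. It takes $\Theta(\varepsilon^{-2}\log N)$ evaluations when $2-\frac1{Lr}\le\alpha<2$, up to a factor $\log(1/\varepsilon)$ at $\alpha=1$. For every smaller $\alpha$ it takes $\Omega(N)$. Our learner reaches the threshold without showing generated text to an annotator or to the partner, and its guarantee has no coverage assumption and no data-shift term. The lower bounds hold for fully interactive learners. We also find the exact trade-off between tests.

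## 1 Introduction

Whether a dialogue sounds human is ultimately decided by people, and people cannot rate the output of every model considered in training. The usual substitute is an evaluator fit to a small set of ratings. A generator optimized against it can drift toward text on which it is wrong (Gao et al., 2023). Standard guarantees therefore apply only to generators that stay close to the rated data.

Sicilia and Alikhani (2022) gave this problem a precise form. Their framework, `LEATHER`, measures a generator by its *test divergence*: the expected gap between the scores of a generated dialogue and a human dialogue in the same context. They stress that the tests may be human judgments, and they seek guarantees that do not need access to them. Their bound contains a data-shift statistic and several unobserved terms, and they leave sample complexity open.

*We ask how many human evaluations it takes to compete with the best generator in a class, when nothing is assumed about data-shift.* The answer depends sharply on the approximation factor $\alpha$.

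| Factor $\alpha$ | Human evaluations needed |
|---|---|
| $\alpha\ge 2$ | none |
| $2-\frac1{Lr}\le\alpha<2$ | logarithmic in the class size |
| $\alpha<2-\frac1{Lr}$ | linear in the class size, up to a logarithm |

Our contributions are the following.

1. In Section 3, we add a budget of human evaluations to `LEATHER`, with the *GuessWhat?!* game as a running example.
2. In Section 4, we give a learner that achieves the factor $2-\frac1{Lr}$ on every test at once, using ratings of human dialogues only. With one test and no hidden state, it matches the best benchmark, even if no human ever speaks as that benchmark does.
3. In Section 5, we prove the matching lower bounds and find which combinations of factors are achievable across tests. We also show that *selecting* a good benchmark can need exponentially more evaluations than *building* an equally good generator.

All proofs are in Appendix A.

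## 2 Related Works

**Learning Theory for Dialogue.** Sicilia and Alikhani (2023) prove a uniform convergence bound for test divergence over a finite class of generators. Using it with a human test requires ratings of each generator's output. Aiyer et al. (2026) study which metrics for generative models can be evaluated from finite samples, with the test class given. We count the ratings needed when the tests themselves are unknown.

**Learning from Feedback and Demonstrations.** Offline learning from human feedback competes with policies that the data cover (Zhu et al., 2023; Zhan et al., 2024). Apprenticeship learning needs no coverage, but competes only with the demonstrator (Syed and Schapire, 2007; Joshi et al., 2025). Outcome indistinguishability likewise aims to reproduce the data (Dwork et al., 2021; Farina and Perdomo, 2026). For test divergence, imitation gives the factor 2, by the triangle inequality familiar from Cover and Hart (1967). Our result for $\alpha\ge2$ combines these known ideas. The new results concern $\alpha<2$, where the learner must improve on the humans it learns from. In density estimation, Bousquet et al. (2019) find optimal factors and a gap between selecting and building a model.

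**Medians and Reweighting.** For points in $\mathbb R^K$ with the $\ell_1$ distance, the best center among the points costs at most $2-1/K$ times the best unrestricted center, and this is tight. Fekete and Meijer (2000) proved this for $K=2,3$, and Giarlotta and Ursino (2012) for all $K$. So our constant is a known geometric one. That theorem does not give a learner, since the best point may be too rare for its score to be learned. We strengthen it to a distribution of bounded density that achieves the ratio in every coordinate simultaneously. Bounding a density to limit the harm from a proxy is the idea behind quantilizers (Taylor, 2016). Our algorithm uses exponential weights (Freund and Schapire, 1997) with a minimax response, as in approachability (Blackwell, 1956; Lee et al., 2022).

## 3 Theory with Examples

### 3.1 The *GuessWhat?!* Game

In this game (De Vries et al., 2017), both players see an image, and one object in it is drawn as the target. Only the answer-player knows which. The question-player asks yes/no questions and then guesses. We learn the question-player from a corpus of human games. Annotators can rate a game, for instance on the relevance of its questions.

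### 3.2 Theoretical Framework

**Contexts.** A context $C=(X,O)$ has a visible part $X$ in a countable set and a **hidden state** $O\in[r]$. The law of $X$ is unknown. The conditional law $\omega(o\mid x)$ is known. In the game, $X$ is the image, $O$ is the target, and $\omega$ is part of the rules.

**Strategies and Partners.** Dialogues have bounded length over a finite vocabulary. A **strategy** $a$, from a finite set $\mathcal A$, is a deterministic rule for the learner's turns given the history. A **partner** $\mathsf E$ is a deterministic rule for the other turns given the context and history. Together they produce a dialogue $\mathsf E(c,a)$. We say $\mathsf E$ **explains** $(c,d)$ if it would have given every partner turn recorded in $d$. By induction on turns,
$$\mathsf E\text{ explains }(c,\mathsf E'(c,a))\iff \mathsf E(c,a)=\mathsf E'(c,a).\tag{1}$$

**Generators and Goal Distribution.** A **generator** $\pi$ maps each $x$ to a distribution on $\mathcal A$. Humans follow an arbitrary unknown generator, and the true partner is $\mathsf E^*$. Given $X$, we independently draw $O$, a human strategy $A$, and $\hat A\sim\pi(X)$. The human dialogue is $D=\mathsf E^*(C,A)$ and the generated dialogue is $\hat D=\mathsf E^*(C,\hat A)$. A **corpus** is an i.i.d. sample of $(C,D)$.

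**Tests.** For $\ell\in[L]$, an independent random annotator $U$ gives the rating $h_\ell(c,d,U)\in[0,1]$. Its mean $f_\ell(c,d)$ is the **score**. Annotators may differ in harshness, but we assume they agree on order: for each $c,d,d'$, the difference $h_\ell(c,d,U)-h_\ell(c,d',U)$ is almost surely nonnegative or almost surely nonpositive. The **test divergence** of Sicilia and Alikhani (2022) is then $\mathbf{TD}=\sum_\ell\mathbf{TD}^\ell$, where
$$\mathbf{TD}^\ell(\pi)=\mathbf E|h_\ell(C,D,U)-h_\ell(C,\hat D,U)|=\mathbf E|f_\ell(C,D)-f_\ell(C,\hat D)|.$$
Agreement on order is used only for the second equality.

**Classes and Evaluations.** The learner knows classes $\mathcal F_\ell\ni f_\ell$ of $[0,1]$-valued functions, a class $\mathcal E\ni\mathsf E^*$ of partners, and a class $\Theta$ of **benchmark** generators. Each has at most $N\ge2$ members. Write $\mathrm{OPT}_\ell=\min_{\theta\in\Theta}\mathbf{TD}^\ell(\theta)$.

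In one **evaluation**, the learner submits a pair $(c,d)$ and receives $L$ ratings from a fresh annotator. It may choose the pair adaptively, and may obtain $d$ by playing any strategy against the true partner. A learner is **offline** if it submits only corpus dialogues and never plays.

**Definition 3.1.** Fix $L$ and $r$. The *evaluation complexity* $q^*(\alpha,\varepsilon,N)$ is the least $q$ with the following property. For every choice of the known objects above, some learner using a finite corpus and at most $q$ evaluations outputs a generator $\hat\pi$ with
$$\mathbf E\,\mathbf{TD}(\hat\pi)\le\alpha\min_{\theta\in\Theta}\mathbf{TD}(\theta)+\varepsilon,$$
whatever the unknown objects are.

**Example (Response Generation).** If $X$ is the conversation so far and the learner writes the next turn, then $r=1$.

**Example (Annotators).** Deterministic ratings agree on order. So do votes $1\{U\le f_\ell(c,d)\}$ with $U$ uniform on $[0,1]$. A fixed panel whose members disagree can be modeled by giving each member separate tests.

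### 3.3 Application to Imitation and Learned Evaluators

**Problem.** Perfect imitation is not optimal. Suppose human scores are $1$ with probability $p<1/2$ and $0$ otherwise. Imitation has divergence $2p(1-p)$, while always scoring $0$ has divergence $p$. To do better than imitation, the learner must use the scores, and it can trust its estimates of them only on human text.

**Solution.** With one test and $r=1$, the best score to aim for is a median of the human scores. Some human dialogue has this score, so leaving human text gains nothing.

With two tests, let the human scores be $(0,\frac12),(1,\frac12),(\frac12,0),(\frac12,1)$, equally often. A dialogue scoring $(\frac12,\frac12)$ has divergence $\frac12$, and each human dialogue has divergence $\frac34$. Staying with human text costs a factor $\frac32$.

We show that a learner can limit its loss to this kind of factor. One obstacle remains: contexts need never repeat, so the learner may never find out what humans would say in the context it faces.

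## 4 Text-Generation with Few Evaluations

Throughout, let $K=Lr$ and $M=LN^3$.

### 4.1 A Bound without a Data-Shift Term

**Definition 4.1.** A *fitted evaluator* is any $[0,1]$-valued function $s_\ell(c,d)$. Its *error on human text* is $e_\ell=\big(\mathbf E_{C,D}(s_\ell(C,D)-f_\ell(C,D))^2\big)^{1/2}$.

**Theorem 4.1.** *Take a corpus of size $n$ and fitted evaluators independent of it. Let $\rho\in(0,1]$ be a given number with*
$$\rho^2\ge\max_\ell\mathbf E[e_\ell^2]+\frac{\ln M}{n}.$$
*With suitable parameters, the algorithm of Section 4.2 outputs $\hat\pi$ such that, for every $\ell$:*

*(a) If $K\ge2$, then $\mathbf E\,\mathbf{TD}^\ell(\hat\pi)\le(2-\frac1K)\,\mathrm{OPT}_\ell+21\rho$.*

*(b) If $K=1$, then $\mathbf E\,\mathbf{TD}^\ell(\hat\pi)\le\mathrm{OPT}_\ell+39\rho\sqrt{\log_2(2/\rho)}$.*

*(c) A variant that uses no evaluators has $\mathbf E\,\mathbf{TD}^\ell(\hat\pi)\le2\,\mathrm{OPT}_\ell+9\sqrt{(\ln M)/n}$.*

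*Least squares on $q$ further corpus dialogues, each evaluated once, gives $\mathbf E[e_\ell^2]\le3(\ln N)/q$. The resulting learner is offline.*

**Reading the Bound.**

1. The error $e_\ell$ is measured on human dialogues only. Elsewhere, the evaluator may be arbitrarily wrong.
2. The benchmarks may ask questions that no human asks, whose answers and scores the data do not determine.
3. Each test is compared with its own best benchmark. One generator competes with $L$ different specialists.
4. If a true score is only within $\zeta$ of a member of $\mathcal F_\ell$ in the supremum norm, parts (a)–(c) apply to that member. Passing between the two changes each divergence by at most $2\zeta$ and $e_\ell$ by at most $\zeta$. So infinite score classes can be handled through covers.

**Trimming.** Part (a) rests on the following fact, a case of Lemma A.1. Take any finitely supported distribution on $\mathbb R^K$, with $K\ge2$. One can delete a $1/K$ fraction of its mass so that a draw from the rest is, in expectation, a $(2-1/K)$-approximate median in every coordinate. The remaining distribution has density at most $K/(K-1)\le2$ relative to the original. So an evaluator's mean absolute error at most doubles on it.

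### 4.2 A New Learning Algorithm

We cannot trim the human distribution, because we do not know it. The algorithm instead solves a zero-sum game in each context. By the minimax theorem, it suffices that trimming would work for every possible human distribution.

**Critics.** The parameters are factors $\alpha_1,\dots,\alpha_L\ge1$ and a number $B\ge1$. A **critic** is a tuple $j=(\ell,f,\mathsf E,\theta)$ with $f\in\mathcal F_\ell$, $\mathsf E\in\mathcal E$ and $\theta\in\Theta$. There are at most $M$ critics. At $c=(x,o)$, critic $j$ predicts the scores
$$y_j(c,a)=f(c,\mathsf E(c,a)),\qquad z_j(c)=\mathbf E_{a\sim\theta(x)}\,y_j(c,a)$$
for a strategy $a$ and for its benchmark. Given a human dialogue $d$, its **complaint** about a distribution $p$ on $\mathcal A$ is
$$G_j(c,d,p)=\mathbf E_{\hat a\sim p}|s_\ell(c,d)-y_j(c,\hat a)|-\alpha_\ell|s_\ell(c,d)-z_j(c)|.$$
Its **misfit** is
$$R_j(c,d)=\begin{cases}(f(c,d)-s_\ell(c,d))^2&\text{if }\mathsf E\text{ explains }(c,d),\\1&\text{otherwise.}\end{cases}$$

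**Algorithm.** Set $\gamma=1/(8B)$ and $W_1(j)=1$. For $t=1,\dots,n$:

1. **Respond.** Normalize $W_t$ to a probability vector $\bar W_t$. For each $x$, let $\pi_t(x)$ minimize over $p$
$$\max_{(a,\mathsf E')\in\mathcal A\times\mathcal E}\ \sum_{o,j}\omega(o\mid x)\bar W_t(j)\Big[G_j\big(c,\mathsf E'(c,a),p\big)-BR_j\big(c,\mathsf E'(c,a)\big)\Big],\tag{2}$$
where $c=(x,o)$.
2. **Reweight.** Read the corpus item $(C_t,D_t)$ and set
$$W_{t+1}(j)=W_t(j)\exp\Big(\gamma\big[G_j(C_t,D_t,\pi_t(X_t))-2BR_j(C_t,D_t)\big]\Big).$$

Output $\hat\pi=\frac1n\sum_t\pi_t$. In the variant for part (c), each critic uses its own $f$ in place of $s_\ell$.

A critic gains weight if it fits the human data and still claims that its benchmark is doing too much better than the learner. The algorithm answers these claims without deciding which critic is right.

## 5 The Cost of Human Evaluation

### 5.1 The Threshold

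**Theorem 5.1.** *Fix $L,r\ge1$ and $\alpha\ge1$. There are constants $c_1,c_2>0$, depending only on these, such that the following hold for all sufficiently small $\varepsilon$ and large $N$.*

*(i) If $\alpha\ge2$, then $q^*(\alpha,\varepsilon,N)=0$.*

*(ii) If $2-\frac1{Lr}\le\alpha<2$, then*
$$c_1\frac{\ln N}{\varepsilon^2}\le q^*(\alpha,\varepsilon,N)\le c_2\frac{\ln N}{\varepsilon^2},$$
*except that the upper bound has an extra factor $\ln(1/\varepsilon)$ when $\alpha=L=r=1$. An offline learner attains the upper bound.*

*(iii) If $\alpha<2-\frac1{Lr}$, then*
$$c_1N\le q^*(\alpha,\varepsilon,N)\le c_2\frac{N\ln N}{\varepsilon^2}.$$
*The lower bound holds even with noiseless ratings, a known partner and a known goal distribution.*

So in the worst case, collecting feedback on generated text does not improve the factor until the budget is proportional to $N$. When there are many tests or many hidden states, a smaller budget improves little on the factor 2.

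### 5.2 The Trade-off between Tests

One may accept a worse factor on one test in return for a better factor on another.

**Theorem 5.2.** *Let $Lr\ge2$ and $\alpha_1,\dots,\alpha_L\ge1$. Consider the condition*
$$\sum_{\ell=1}^L\frac{(\alpha_\ell-1)\,p_\ell}{1-p_\ell/r}\ge1\quad\text{for every probability vector }p\text{ with }\max_\ell p_\ell<r.\tag{3}$$
*There are constants $c_1,c_2>0$, depending only on $r$ and the factors, such that:*

*(i) If (3) holds, the offline learner achieves $\mathbf E\,\mathbf{TD}^\ell(\hat\pi)\le\alpha_\ell\mathrm{OPT}_\ell+c_2\rho$ for all $\ell$, with $\rho$ as in Theorem 4.1.*

*(ii) If (3) fails, guaranteeing $\mathbf E\,\mathbf{TD}^\ell(\hat\pi)\le\alpha_\ell\mathrm{OPT}_\ell+c_1$ for all $\ell$ requires at least $c_1N-1$ evaluations.*

**Example (Two Tests).** For $L=2$ and $r=1$, the infimum of the left side of (3) is $2\sqrt{(\alpha_1-1)(\alpha_2-1)}$. Logarithmically many evaluations therefore suffice exactly when
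$$(\alpha_1-1)(\alpha_2-1)\ge\tfrac14.$$
Insisting on the factor 1 for one test rules out every finite factor for the other.

### 5.3 Model Selection

Sicilia and Alikhani (2022) also propose choosing among generators without human evaluation. Our learner's freedom to leave $\Theta$ turns out to be necessary.

**Proposition 5.3.** *Let $L=r=1$. For every $N$ there is a problem with $\mathrm{OPT}_1=0$ on which any learner that uses $q$ evaluations and outputs a mixture of benchmarks has worst-case expected divergence at least $1-(q+1)/N$.*

For selection, then, every finite factor needs $\Omega(N)$ evaluations. By Theorem 4.1(b), building a generator with factor 1 needs $O(\log N)$ at fixed accuracy. Selection by a test-free statistic is the case $q=0$. It must rest on further assumptions, such as those Sicilia and Alikhani make about their unobserved terms.

## 6 Conclusion

We determined the number of human evaluations needed to learn in `LEATHER`, up to logarithmic factors, for every approximation factor. Ratings of human text alone give the factor $2-\frac1{Lr}$ under arbitrary data-shift, and any better factor costs exponentially more.

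The results are statistical: the algorithm enumerates critics and strategies, and we report no experiments. The lower bounds are worst-case, so particular tests may allow better factors. We do not treat partners with private randomness or tests that compare against the human reference. We also do not know whether the extra logarithm at $\alpha=1$ is necessary.

## A Proofs

We first prove the reweighting results for general random variables, and then specialize to dialogue.

### A.1 Reweighting a Distribution toward Its Medians

#### A.1.1 Setup

Work on a finite probability space. A **density** is a random variable $w\ge0$ with $\mathbf Ew=1$. For a real random variable $Y$, define
$$\Psi(y)=\mathbf E|Y-y|,\qquad\Psi^*=\min_y\Psi(y),\qquad\Phi=\Psi-\Psi^*.$$
The function $\Phi$ is convex, nonnegative and 1-Lipschitz, and it vanishes at every median of $Y$. Its right derivative at $v$ is $1-2\Pr(Y>v)$. We write $\Psi_k,\Psi_k^*,\Phi_k$ for the same objects defined from $Y_k$.

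#### A.1.2 The Trimming Lemma

**Lemma A.1.** *Let $\kappa\ge1$ and $\beta_k,b_k\ge0$, for $k\in[K]$, satisfy*
$$\sum_kb_k\le\kappa-1,\qquad\beta_ku\ge(1-u)(\kappa u-b_k)\quad\text{for all }k\text{ and }u\in[0,1].\tag{4}$$
*For any real random variables $Y_1,\dots,Y_K$, there is a density $w\le\kappa$ with*
$$\mathbf E[w\Psi_k(Y_k)]\le(1+\beta_k)\Psi_k^*\quad\text{for all }k.$$
*For any $\beta\in(0,1]$ with $\beta\ge1-1/K$, condition (4) holds with $\beta_k=\beta$, $\kappa=1/\beta$ and $b_k=(1-\beta)^2/\beta$.*

*Proof.* **Step 1: one coordinate.** Suppose $(\beta,b)$ satisfies the second inequality in (4). We claim that for every $Y$ and $t\ge0$,
$$\kappa\,\mathbf E\min\{\Phi(Y),t\}\le\beta\Psi^*+bt.\tag{5}$$
Translate $Y$ so that $0$ is a median. Then $\Psi^*=\mathbf E|Y|$. For $v\ge0$, put $u(v)=2\Pr(Y>v)\in[0,1]$. For $y\ge0$ we have $\Phi(y)=\int_0^y(1-u(v))\,dv$. This is continuous, nondecreasing and unbounded, so some $\tau\ge0$ has $\Phi(\tau)=t$. Hence
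$$\min\{\Phi(Y),t\}\,1\{Y>0\}=\int_0^\tau1\{Y>v\}(1-u(v))\,dv.$$
Take expectations and use $\kappa u(1-u)\le\beta u+b(1-u)$:
$$\kappa\,\mathbf E\big[\min\{\Phi(Y),t\}1\{Y>0\}\big]=\frac12\int_0^\tau\kappa u(1-u)\,dv\le\beta\,\mathbf E[Y_+]+\frac{bt}2.$$
Adding the same inequality for $-Y$ gives (5).

**Step 2: a weighted sum.** Fix a probability vector $\lambda$ and let $Z=\sum_k\lambda_k\Phi_k(Y_k)$. The summands are nonnegative, so $\min\{Z,t\}\le\sum_k\min\{\lambda_k\Phi_k(Y_k),t\}$. Apply (5) to each $\lambda_kY_k$ and sum:
$$\kappa\,\mathbf E\min\{Z,t\}\le\sum_k\lambda_k\beta_k\Psi_k^*+(\kappa-1)t.$$
Choose a value $t\ge0$ of $Z$ with $\Pr(Z<t)\le1/\kappa\le\Pr(Z\le t)$. Let $w=\kappa$ on $\{Z<t\}$ and $w=0$ on $\{Z>t\}$. On $\{Z=t\}$, give $w$ the value in $[0,\kappa]$ that makes $\mathbf Ew=1$. As in the formula for conditional value-at-risk (Rockafellar and Uryasev, 2000),
$$\mathbf E[wZ]=t-\kappa\,\mathbf E(t-Z)_+=\kappa\,\mathbf E\min\{Z,t\}-(\kappa-1)t\le\sum_k\lambda_k\beta_k\Psi_k^*.$$

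**Step 3: all coordinates.** The expression $\sum_k\lambda_k\mathbf E[w(\Phi_k(Y_k)-\beta_k\Psi_k^*)]$ is bilinear in $(\lambda,w)$, and the densities $w\le\kappa$ form a polytope. By Step 2 and the minimax theorem, a single $w$ makes it nonpositive for all $\lambda$. This proves the main claim.

For the last claim, the stated values give
$$\beta u-(1-u)(\kappa u-b_k)=\frac{(u-1+\beta)^2}{\beta}\ge0,\qquad Kb_k\le\frac{1-\beta}\beta=\kappa-1.\qquad\square$$

#### A.1.3 Tolerating Errors in the Scores

**Definition A.1.** The parameters $(\alpha_1,\dots,\alpha_L;\xi,B)$ are *valid* if the following holds. For any $[0,1]$-valued variables $Y_{\ell,o}$, with $\ell\in[L]$ and $o\in[r]$, there is a density $w$ such that
$$\mathbf E[w\Psi_{\ell,o}(Y')]\le\alpha_\ell\Psi_{\ell,o}^*+\xi+B\,\mathbf E(Y'-Y_{\ell,o})^2\tag{6}$$
for all $\ell,o$ and all random variables $Y'$ on the same space.

**Lemma A.2.** *Suppose (4) holds for the indices $k=(\ell,o)$ with $\beta_k=\alpha_\ell-1$. Then $(\alpha_1,\dots,\alpha_L;\kappa\rho/4,\kappa/\rho)$ is valid for every $\rho>0$.*

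*Proof.* Take $w$ from Lemma A.1. Since $\Psi_k$ is 1-Lipschitz,
$$\mathbf E[w\Psi_k(Y')]\le\alpha_\ell\Psi_k^*+\kappa\,\mathbf E|Y'-Y_k|.$$
Now use $|v|\le\rho/4+v^2/\rho$. $\square$

When $K=1$, approaching the factor 1 by trimming sends $\kappa$ to infinity. The next lemma gets a better rate by using the flatness of $\Phi$ near a median.

**Lemma A.3.** *If $K=1$, then for every $\eta\in(0,1]$ the parameters $\alpha_1=1$, $\xi=\eta(3+\log_2(1/\eta))$ and $B=4/\eta$ are valid.*

*Proof.* Let $y_0\in[0,1]$ be a median of $Y$. For $t>0$, the set $I_t=\{y:\Phi(y)\le t\}$ is a compact interval containing $y_0$. Put $F(t)=\Pr(Y\in I_t)$.

For $v\in I_t$ with $v\ge y_0$, the right derivative of $\Phi$ is nonnegative and equals
$$2\Pr(Y\le v)-1\le2\Pr(y_0\le Y\le v)\le2F(t).$$
The symmetric bound holds to the left of $y_0$. So $\Phi$ is $2F(t)$-Lipschitz on $I_t$.

It follows that $F(\eta)\ge\eta/2$. Indeed, either $I_\eta\supseteq[0,1]$ and $F(\eta)=1$, or $I_\eta$ has an endpoint $y\in[0,1]$ and $\eta=\Phi(y)\le2F(\eta)|y-y_0|\le2F(\eta)$.

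Let $i\ge1$ be the least integer with $F((i+1)\eta)\le2F(i\eta)$. It exists because $F\le1$. By minimality, $1\ge F(i\eta)\ge2^{i-2}\eta$, so $(i+1)\eta\le\xi$. Set $w=1\{Y\in I_{i\eta}\}/F(i\eta)$.

Suppose $y\in I_{i\eta}$ and $\Phi(y')>(i+1)\eta$. On the segment from $y$ to $y'$, the function $\Phi$ rises by at least $\eta$ inside $I_{(i+1)\eta}$. Thus $\eta\le4F(i\eta)|y'-y|$, and
$$\Phi(y')\le i\eta+|y'-y|\le i\eta+\frac{4F(i\eta)}\eta(y'-y)^2.$$
In all cases, then, $w\Phi(Y')\le w\xi+\frac4\eta(Y'-Y)^2$. Taking expectations gives (6). $\square$

### A.2 The Learning Algorithm

#### A.2.1 The Main Bound

**Lemma A.4.** *Suppose $(\alpha_1,\dots,\alpha_L;\xi,B)$ is valid, with $\xi\ge0$ and $B\ge1$, and let $\bar\alpha=\max_\ell\alpha_\ell$. With $\rho$ as in Theorem 4.1, the algorithm satisfies, for every $\ell$,*
$$\mathbf E\,\mathbf{TD}^\ell(\hat\pi)\le\alpha_\ell\mathrm{OPT}_\ell+\xi+\frac{\bar\alpha^2}{4B}+8B\rho^2+(1+\bar\alpha)\rho.\tag{7}$$

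*Proof.* Condition on the fitted evaluators until the last step.

**Step 1: the game (2) has value at most $\xi$.** Fix $x$ and $t$. By the minimax theorem, it suffices to answer each distribution $\nu$ on $\mathcal A\times\mathcal E$ with some $p$.

Use $\nu$ as the probability space. Define $Y_{\ell,o}(a,\mathsf E')=s_\ell(c,\mathsf E'(c,a))$, where $c=(x,o)$. Take $w$ from Definition A.1, and let $p$ be the $\mathcal A$-marginal of $w\nu$.

Fix $o$ and a critic $j=(\ell,f,\mathsf E,\theta)$, and put $Y'(a,\mathsf E')=y_j(c,a)$. Then
$$(Y'-Y_{\ell,o})^2\le R_j(c,\mathsf E'(c,a)).$$
Indeed, if $\mathsf E$ explains the dialogue, (1) makes this an equality, and otherwise the right side is $1$. Therefore (6) gives
$$\mathbf E_\nu G_j=\mathbf E[w\Psi_{\ell,o}(Y')]-\alpha_\ell\Psi_{\ell,o}(z_j(c))\le\xi+B\,\mathbf E_\nu R_j.$$
The distribution $p$ does not depend on $o$ or $j$. Averaging over them proves the claim.

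**Step 2: the total weight grows slowly.** Write $G_{j,t}$ and $R_{j,t}$ for the values in the $t$-th update, and let $v=\gamma(G_{j,t}-2BR_{j,t})$. We have $-\bar\alpha\le G_{j,t}\le1$, $0\le R_{j,t}\le1$ and $8\gamma B=1$. So $v\le1$ and
$$v^2\le2\gamma^2\bar\alpha^2+8\gamma^2B^2R_{j,t}^2\le2\gamma^2\bar\alpha^2+\gamma BR_{j,t}.$$
Since $e^v\le1+v+v^2$ for all $v\le1$,
$$e^v\le1+\gamma(G_{j,t}-BR_{j,t})+2\gamma^2\bar\alpha^2.$$

Condition on the past, on $X_t$, and on the unobserved human strategy $A_t$. Then $O_t\sim\omega(\cdot\mid X_t)$, and $(A_t,\mathsf E^*)$ is one of the pairs in (2). By Step 1, the conditional mean of $\sum_j\bar W_t(j)(G_{j,t}-BR_{j,t})$ is at most $\xi$. By induction,
$$\mathbf E\sum_jW_{n+1}(j)\le M\exp\big(n\gamma\xi+2n\gamma^2\bar\alpha^2\big).$$
For each $j$, the inequality $\mathbf E\ln W_{n+1}(j)\le\ln\mathbf EW_{n+1}(j)$ now yields
$$\frac1n\sum_t\mathbf E[G_{j,t}-2BR_{j,t}]\le\xi+\frac{\bar\alpha^2}{4B}+\frac{8B\ln M}n.\tag{8}$$

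**Step 3: the correct critic.** Take $j=(\ell,f_\ell,\mathsf E^*,\theta)$, with $\theta$ attaining $\mathrm{OPT}_\ell$. The true partner explains every corpus item, so $\mathbf ER_{j,t}=e_\ell^2$. By Jensen's inequality over the benchmark's strategy,
$$\mathbf E|f_\ell(C,D)-z_j(C)|\le\mathrm{OPT}_\ell.$$
The generator $\pi_t$ depends only on earlier items, and $\mathbf E|s_\ell(C,D)-f_\ell(C,D)|\le e_\ell$. The triangle inequality gives
$$\mathbf EG_{j,t}\ge\mathbf E\,\mathbf{TD}^\ell(\pi_t)-\alpha_\ell\mathrm{OPT}_\ell-(1+\alpha_\ell)e_\ell.$$
Substitute this into (8). Since $\mathbf{TD}^\ell$ is affine in the generator,
$$\mathbf E\,\mathbf{TD}^\ell(\hat\pi)\le\alpha_\ell\mathrm{OPT}_\ell+\xi+\frac{\bar\alpha^2}{4B}+\frac{8B\ln M}n+2Be_\ell^2+(1+\bar\alpha)e_\ell.\tag{9}$$
Averaging over the fitted evaluators gives (7). $\square$

#### A.2.2 Fitting the Evaluators

The following bound is standard, and we include its short proof.

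**Lemma A.5.** *Let $(V_i,H_i)_{i\le q}$ be i.i.d. with $H_i\in[0,1]$. Suppose $f^*(V)=\mathbf E[H\mid V]$ lies in a finite class $\mathcal F$ of $[0,1]$-valued functions. Then a least-squares fit $s\in\mathcal F$ satisfies $\mathbf E\|s-f^*\|_2^2\le3\ln|\mathcal F|/q$.*

*Proof.* For $f\in\mathcal F$, let $\Delta=f(V)-f^*(V)$ and
$$Z_f=(H-f(V))^2-(H-f^*(V))^2=\Delta^2-2\Delta(H-f^*(V)).$$
Hoeffding's lemma and $\Delta^2\le1$ give $\mathbf E[e^{-Z_f}\mid V]\le e^{-\Delta^2/2}\le1-\Delta^2/3$. By independence,
$$\mathbf E\sum_{f\in\mathcal F}\exp\Big(\tfrac q3\|f-f^*\|_2^2-\sum_iZ_{f,i}\Big)\le|\mathcal F|.$$
Keep only the term $f=s$, for which $\sum_iZ_{s,i}\le0$, and apply Jensen's inequality. $\square$

#### A.2.3 Proof of Theorem 4.1

**(a)** Use Lemmas A.1 and A.2 with $\beta=1-1/K$, so that $1\le\kappa\le2$ and $\bar\alpha\le2$. The additive terms in (7) total at most $(\frac12+1+16+3)\rho\le21\rho$.

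**(b)** Let $\Lambda=\log_2(2/\rho)\ge1$, and use Lemma A.3 with $\eta=\rho/\sqrt\Lambda$. Then $\log_2(1/\eta)\le2\Lambda-1$, so $\xi\le4\rho\sqrt\Lambda$. The additive terms in (7) total at most $(4+\frac1{16}+32+2)\rho\sqrt\Lambda\le39\rho\sqrt\Lambda$.

**(c)** Set every $\alpha_\ell=2$. In Step 1 of Lemma A.4, let $p$ be the $\mathcal A$-marginal of $\nu$ itself. For a critic $j$, put $Y=f(c,\mathsf E'(c,a))$, and let $\tilde Y$ be an independent copy. Now $R_j$ is the indicator that $\mathsf E$ fails to explain the dialogue, so $|y_j(c,a)-Y|\le R_j$. Hence
$$\mathbf E_\nu G_j\le\mathbf E|Y-\tilde Y|+\mathbf E_\nu R_j-2\mathbf E|Y-z_j(c)|\le\mathbf E_\nu R_j.$$
So Step 1 holds with $\xi=0$ for any $B\ge1$. Step 2 is unchanged, and Step 3 gives (9) with $e_\ell=0$. Take $B=\sqrt{n/\ln M}$. If this is less than 1, the claimed bound is trivial.

The statement about least squares is Lemma A.5. $\square$

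### A.3 Lower Bounds

In each construction the learner makes one utterance and the partner is silent. Strategies, utterances and dialogues then coincide.

#### A.3.1 One Good Utterance among Many

Fix a probability vector $p$ on $[L]$, and put $u_\ell=p_\ell/r$. There is one visible context, and $O$ is uniform on $[r]$. Ratings are noiseless.

Humans say $a_{\ell,o,+}$ and $a_{\ell,o,-}$ with probability $u_\ell/2$ each, for every $\ell$ and $o$. The utterance $a_{\ell,o,\pm}$ scores $\frac12\pm\frac12$ on test $\ell$ in state $o$. It scores $\frac12$ for every other pair of test and state. We say it has *type* $\ell$.

There are $N$ further utterances $g_1,\dots,g_N$, and the $i$-th benchmark always says $g_i$. For an unknown $J\in[N]$, the utterance $g_J$ scores $\frac12$ everywhere. Every other $g_i$ is a *decoy*: it is scored like $a_{1,1,+}$ and has type 1. Each score class has at most $N$ members, and the goal distribution does not depend on $J$.

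**Lemma A.6.** *In this problem, $g_J$ attains $\mathrm{OPT}_\ell=u_\ell/2$ for every $\ell$. For any learner using $q$ evaluations and for uniform $J$, there are numbers $\tau_\ell\ge0$ with*
$$\sum_\ell\tau_\ell\ge1-\frac{q+1}N,\qquad\mathbf E\,\mathbf{TD}^\ell(\hat\pi)=\frac{u_\ell}2+\frac{\tau_\ell(1-u_\ell)}{2r}.\tag{10}$$

*Proof.* In each state, the human score on test $\ell$ is $0$ or $1$ with probability $u_\ell/2$ each, and $\frac12$ otherwise. Its mean distance from $\frac12$ is $u_\ell/2$. Its mean distance from $0$, and from $1$, is $\frac12$.

An utterance of type $\ell$ departs from $\frac12$ in exactly one of the $r$ states. So its divergence on test $\ell$ is $u_\ell/2+(1-u_\ell)/(2r)$. Every other utterance has divergence $u_\ell/2$ on that test.

Let $\tau_\ell$ be the probability that a draw $\hat A$ from $\hat\pi$ has type $\ell$. It remains to show that $\Pr(\hat A=g_J)\le(q+1)/N$.

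Fix the corpus and all the learner's randomness, including that used to draw $\hat A$. Run the learner with every $g_i$ rated as a decoy. This run does not depend on $J$, and it submits or draws at most $q+1$ of the $g_i$. If $g_J$ is not among them, the real run is identical, and $\hat A\ne g_J$. $\square$

#### A.3.2 Noisy Ratings

**Lemma A.7.** *Let $1\le\alpha<2$ and $m=\lceil4/(2-\alpha)\rceil$. For all $L,r$, all $N\ge m$ and all $\varepsilon\le1/(4m^2)$,*
$$q^*(\alpha,\varepsilon,N)\ge\frac{\lfloor\log_mN\rfloor}{2m^8\varepsilon^2}.$$

*Proof.* We use the method of Assouad (1983). Let $S=\lfloor\log_mN\rfloor$ and $\delta=m^2\varepsilon\le\frac14$. The visible context is uniform on $[S]$, and humans choose uniformly among $m$ utterances. All tests but the first are constant. For an unknown $v\in[m]^S$, the first has score
$$f_v(x,a)=\tfrac12+\delta\,1\{a=v_x\},$$
regardless of $O$. Its ratings are $1\{U\le f_v(x,a)\}$, with $U$ uniform on $[0,1]$. The benchmarks are all maps $[S]\to[m]$. Both classes have size $m^S\le N$.

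At $x$, the utterance $v_x$ has divergence $\delta(1-1/m)$, and every other utterance has divergence $\delta/m$. So the best benchmark has divergence $\delta/m$, and
$$\mathbf{TD}(\pi)=\frac\delta m+\delta\Big(1-\frac2m\Big)\Pr(\hat A=v_X).$$

Let $P_v$ be the law of the learner's whole run, together with draws $\hat A_x\sim\hat\pi(x)$ for each $x$. Let $P_{v,x}$ be the same law when all scores at $x$ are changed to $\frac12$. This law does not depend on $v_x$. So the average of $P_{v,x}(\hat A_x=v_x)$ over uniform $v$ is $1/m$.

Let $q_x$ count the evaluations at $x$. We have $\mathrm{KL}(\mathrm{Ber}(\frac12+\delta)\,\|\,\mathrm{Ber}(\frac12))\le4\delta^2$. The chain rule and Pinsker's inequality give
$$\mathrm{TV}(P_v,P_{v,x})\le\delta\sqrt{2\,\mathbf E_v[q_x]}.$$
Average over $v$ and $x$, using $\sum_xq_x\le q$ and concavity of the square root. This gives $\Pr(\hat A=v_X)\ge1/m-\delta\sqrt{2q/S}$. Since $2-\alpha\ge4/m$, on average over $v$,
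$$\mathbf E\,\mathbf{TD}(\hat\pi)-\frac{\alpha\delta}m\ge\frac{(2-\alpha)\delta}m-\frac{2\delta}{m^2}-\delta^2\sqrt{\frac{2q}S}\ge2\varepsilon-m^4\varepsilon^2\sqrt{\frac{2q}S}.$$
For the left side to be at most $\varepsilon$, we need $q\ge S/(2m^8\varepsilon^2)$. $\square$

### A.4 Proofs for Section 5

#### A.4.1 Proof of Theorem 5.1

Bounds for the separate tests can be summed, since $\sum_\ell\mathrm{OPT}_\ell\le\min_\theta\mathbf{TD}(\theta)$.

**(i)** Apply Theorem 4.1(c) with a large enough corpus.

**(ii)** The lower bound is Lemma A.7. For the upper bound, fit the evaluators by least squares and take $n$ large enough that $\rho^2=4(\ln N)/q$ is allowed. There are three cases.

- If $K\ge2$, apply Theorem 4.1(a).
- If $K=1$ and $\alpha>1$, apply Lemmas A.1, A.2 and A.4 with $\beta=\alpha-1$. The additive error is $O(\rho/(\alpha-1))$.
- If $K=\alpha=1$, apply Theorem 4.1(b), with $\rho$ a small constant multiple of $\varepsilon/\sqrt{\ln(1/\varepsilon)}$.

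**(iii)** Apply Lemma A.6 with $p_\ell=1/L$, so that $u_\ell=1/K$. The best benchmark has total divergence $1/(2r)$. Summing (10) gives
$$\mathbf E\,\mathbf{TD}(\hat\pi)\ge\frac1{2r}\Big(2-\frac1K-\frac{q+1}N\Big).$$
The required guarantee therefore forces $q+1\ge(2-\frac1K-\alpha-2r\varepsilon)N$.

For the upper bound, fit $s_\ell$ on $q'$ evaluated corpus dialogues. Spend $q'$ more evaluations by playing a uniformly random benchmark at fresh corpus contexts. To these ratings fit $s'_\ell(c,a)$ by least squares, over the at most $N^2$ functions $f(c,\mathsf E(c,a))$.

By Lemma A.5, the mean squared error of $s'_\ell$, averaged over benchmarks, has expectation at most $6(\ln N)/q'$. Its maximum over benchmarks thus has expectation at most $6N(\ln N)/q'$. So the quantity
$$\sum_\ell\mathbf E|s_\ell(C,D)-s'_\ell(C,\hat A)|,\qquad\hat A\sim\theta(X),$$
approximates $\mathbf{TD}(\theta)$ uniformly in $\theta$, with expected error $O(L\sqrt{N(\ln N)/q'})$. A large corpus estimates it to any accuracy without further evaluations. Output the benchmark that minimizes the estimate. $\square$

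#### A.4.2 Proof of Theorem 5.2

Let $\beta_\ell=\alpha_\ell-1$, and let $\varphi(p)$ be the left side of (3), regarded as a function on $[0,r)^L$.

**(i)** The function $\varphi$ is convex and nondecreasing in each coordinate. So (3) implies $\varphi(p)\ge1$ whenever $\sum_\ell p_\ell\ge1$. This constraint is strictly feasible because $Lr>1$. By Lagrange duality under Slater's condition, there is $\kappa\ge0$ with
$$\varphi(p)-\kappa\Big(\sum_\ell p_\ell-1\Big)\ge1\quad\text{for all }p\in[0,r)^L.$$
Define
$$b_\ell=\sup_{0\le u<1}\Big(\kappa u-\frac{\beta_\ell u}{1-u}\Big)\in[0,\kappa].$$
Substitute $p_\ell=ru_\ell$ and take the infimum over each $u_\ell$. This gives $\kappa-r\sum_\ell b_\ell\ge1$. So $\kappa\ge1$, and (4) holds when each index $(\ell,o)$ is given the pair $(\beta_\ell,b_\ell)$. Lemmas A.2 and A.4 complete the proof.

**(ii)** Choose a probability vector $p$ with $\max_\ell p_\ell<r$ and $\varphi(p)<1$, and use it in Lemma A.6. Suppose $\mathbf E\,\mathbf{TD}^\ell(\hat\pi)\le\alpha_\ell\mathrm{OPT}_\ell+c_1$ for every $\ell$ and every $J$. Averaging over $J$ and using (10),
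$$\tau_\ell\le\frac{\beta_\ell p_\ell+2rc_1}{1-p_\ell/r}.$$
Summing over $\ell$ gives
$$\frac{q+1}N\ge1-\varphi(p)-2rc_1\sum_\ell\frac1{1-p_\ell/r}.$$
The right side is at least $c_1$ when $c_1$ is small enough. $\square$

#### A.4.3 Proof of Proposition 5.3

Use one context and noiseless ratings. Humans always say an utterance $a_0$ with score $0$. The $i$-th benchmark always says a different utterance $g_i$, which scores $0$ if $i=J$ and $1$ otherwise. Then $\mathrm{OPT}_1=0$, and a mixture of benchmarks has divergence $\Pr(\hat A\ne g_J)$. For uniform $J$, the last paragraph of the proof of Lemma A.6 shows that this is at least $1-(q+1)/N$ in expectation. $\square$
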